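\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\Large\bf How Much Follow-Up Does a Coherent Adaptive-Weight Design Need?\\[2mm]
Sharp Thresholds for Exponential-Family Onset Models}

\bigskip
Abstract
\end{center}
Time-to-event dose-finding designs give partial credit to patients whose outcomes are pending. Adaptive weights learn this credit from the observed times to toxicity. We show that such learning can make the TITE-keyboard design read additional toxicities as a reason to escalate, and we determine what is possible for \emph{coherent} designs, which never do so. We consider one interim analysis, follow-up times independent of the outcomes, and onset distributions in a compact subset of an exponential family. A coherent and consistent estimator of the toxicity probability exists exactly when follow-up passes an explicit threshold. For the Beta model of Lin and Yuan, in a shrinking neighborhood of uniform onset, the threshold is $1-1/e$ of the assessment window, although that model is identifiable from arbitrarily short follow-up. Below the threshold, we find exactly which toxicity rates a coherent design can separate. Above it, we find the smallest asymptotic variance of a regular coherent estimator and attain it when the follow-up distribution is known. If toxicities at lower doses must also be treated coherently, sharing the onset distribution across doses does not reduce this variance.

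\section{Introduction}
When toxicity is of late onset or accrual is fast, doses must be chosen while most patients are still under observation. \citet{cheung2000} handled this by giving each pending patient a weight, namely the probability that a dose limiting toxicity (DLT), if one is to occur, would already have been seen. \citet{lin2020} added up these weights into an effective sample size. The resulting TITE-keyboard design extends the keyboard design \citep{yan2017} and can be run from a printed table. The same device is used in more recent designs \citep{zhao2026}.

The weights depend on the distribution of the onset time, which is rarely known. Lin and Yuan therefore offered an adaptive scheme, which fits a Beta distribution shared by all doses. Other ways of learning the timing of toxicity were proposed by \citet{cheung2000}, \citet{braun2006}, \citet{liu2013} and \citet{amevor2026}. Such learning gives a DLT two effects. It raises the toxicity count. If it comes early, it also suggests that the pending patients are past their period of risk. The second effect can be the stronger one. In the 12-patient example of Section~\ref{sec:trial}, a second DLT changes the decision from ``stay'' to ``escalate''.

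Few safety committees would follow that recommendation. The principle that a toxicity should not prompt escalation was formalized as coherence by \citet{cheung2005}, who also considered delayed outcomes. \citet{zhou2020} studied it for general classes of time-to-event designs, and \citet{cheung2010} remarked that it may conflict with efficient estimation. The monotonicity and long-memory coherence theorems of \citet{lin2020} do not exclude our example, because they do not compare decisions made under different weights. These works examine whether given designs are coherent. To our knowledge, the limits of \emph{all} coherent designs under an unknown onset distribution have not been studied.

A related literature concerns sufficient follow-up in cure models. Nonparametric estimation requires follow-up over the whole support of the event time \citep{maller1992}, while tail or parametric assumptions permit extrapolation \citep{escobar2019}. In the Beta model, any positive follow-up identifies the toxicity probability. Coherence turns out to impose a threshold strictly between these two extremes.

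The goal of this article is to locate that threshold for exponential families, at a single interim analysis, and to find the best achievable large-sample performance on each side of it. Several ingredients are borrowed. Procedures that are monotone in a cone order were studied by \citet{cohen1998} and debated by \citet{perlman2004}. Projection on a cone appears in the efficiency theory of \citet{rieder2000}, where the cone restricts the model; here it restricts the procedure. Our variance bound has the form of a calibration problem with nonnegative weights \citep{deville1992}. Our estimators optimize over a neighborhood of the data, in the spirit of \citet{donoho1988}.

Section~\ref{sec:method} states the results. Section~\ref{sec:trial} gives the example, Section~\ref{sec:num} evaluates the bounds, and Section~\ref{sec:con} discusses their scope. All proofs are in the Supplementary Materials (Section~\ref{sec:supp}).

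\section{Methodology}\label{sec:method}
Scale the assessment window to $(0,1)$. At the current dose, a patient has a DLT with probability $p\in(0,1)$. Given a DLT, its onset time has distribution function $G_\eta$ and density
\begin{equation}\label{eq:family}
g_\eta(t)=\exp\{\eta^\top s(t)-A(\eta)\}\,g_0(t),\qquad 0<t<1 .
\end{equation}
Here $g_0>0$, the functions $1,s_1,\ldots,s_d$ are linearly independent modulo null sets, and $\eta$ lies in the interior $\mathcal E$ of the natural parameter space. The Beta$(\lambda,\gamma)$ model has $s(t)=(\log t,\log(1-t))$. Write
\[
\theta=(p,\eta),\qquad f_\theta=p\,g_\eta,\qquad F_\theta=p\,G_\eta,\qquad \mu(\eta)=\int_0^1 s\,g_\eta .
\]

At the interim analysis, $n$ patients have been treated. Let $U_i$ be the time since the enrollment of patient $i$, truncated at 1. The $U_i$ are independent draws from a distribution $H$ and are independent of the toxicity outcomes. The right endpoint $h\in(0,1]$ of the support of $H$ is the \emph{horizon}. Let $Z_i$ be the onset time if a DLT has occurred by $U_i$, and $Z_i=\infty$ otherwise. The data are $D=\{(U_i,Z_i):i\le n\}$. Limits are taken as $n\to\infty$ with $H$ fixed, which describes fast accrual.

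\subsection{Adaptive weights and coherence}
Let $\tilde y$ be the number of observed DLTs and let $\tilde m=\sum_{i:Z_i=\infty}w(U_i)$, where the weight function $w$ is nondecreasing and $w(1)=1$. The TITE-keyboard design lays out intervals of equal width, called keys, on both sides of the target key $(\phi-\delta_1,\phi+\delta_2)$. It finds the key with the largest probability under Beta$(\tilde y+1,\tilde m+1)$. It then escalates, stays or de-escalates, written $a(D)=1,0,-1$, according as this key is below, at or above the target. In the adaptive scheme, $w(u)$ is the posterior mean of $G_\eta(u)$ in the Beta model.

\medskip
\noindent{\bf Definition} ({\it Coherence}) \ A statistic $\hat p(D)$ is coherent if
\begin{enumerate}
\item[(C1)] it does not decrease when one $Z_i=\infty$ is replaced by a DLT time $t\le U_i$;
\item[(C2)] it does not increase when one $U_i$ is increased and all $Z_i$ are unchanged.
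\end{enumerate}
A decision rule $a(D)$ is coherent if $-a(D)$ is coherent.
\medskip

This is a version of the principle of \citet{cheung2005} that compares data sets. It concerns the dose decision, and not any separate rule for suspending accrual. For a design that ignores $U_i$ once patient $i$ has had a DLT, (C1) follows from (C2) and the special case $t=U_i$. For such designs, the definition asks only that the recommended dose not rise at the moment of a DLT and not fall during DLT-free follow-up. Our lower bounds use only (C1). Our constructions satisfy both conditions for every $n$.

With fixed weights, the TITE-keyboard design is coherent, because Beta$(\tilde y+1,\tilde m+1)$ increases with $\tilde y$ and decreases with $\tilde m$ in the likelihood ratio order. Adaptive weights destroy this property.

\begin{thm}\label{thm:fail}
Suppose that $\phi+\delta_2<1/2$ and that there is a key on each side of the target key. Compute the adaptive weights from the full likelihood, under a prior with a positive density for $(p,\lambda,\gamma)$. Fix $h\in(0,1)$, and consider two patients who completed the window without DLT together with $n$ patients having $U_i=h$. For all large $n$, there are data on which the TITE-keyboard design de-escalates, but escalates after further DLTs are added.
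\end{thm}

\subsection{What a coherent design can separate}
Suppose that $\eta$ is known to lie in a compact set $K\subset\mathcal E$. Define
\[
\kappa=\max\{k:\ g_\eta\ge k\,g_{\eta'}\text{ a.e.\ on }(0,h)\text{ for some }\eta,\eta'\in K\}.
\]
By compactness the maximum is finite and attained, and clearly $\kappa\ge1$.

To build a coherent estimator, we discard a parameter value only when it predicts too many DLTs. For $\theta'=(b,\eta')$, let
\[
Y(\theta')=\sup_I\frac1n\sum_{i=1}^n\Big\{\int_{I\cap(0,U_i)}f_{\theta'}-\ind(Z_i\in I)\Big\},
\]
where $I$ ranges over the subintervals of $(0,1)$. Fix a countable dense subset $\Theta_0$ of $(0,1)\times K$. With $\sup\emptyset=0$, put
\[
\mathcal A_n=\{\theta'\in\Theta_0:Y(\theta')\le n^{-1/3}\},\qquad
\hat p_0=\sup\{b:(b,\eta')\in\mathcal A_n\}.
\]
A new DLT can only enlarge $\mathcal A_n$, and longer follow-up can only shrink it. Hence $\hat p_0$ is coherent.

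\begin{thm}\label{thm:res}
Let $0<p_L<p_U<1$.
\begin{enumerate}
\item[(a)] If $p_U/p_L\le\kappa$, there are $\eta,\eta'\in K$ such that, for every $n$ and every coherent rule,
\[
{\Pr}_{(p_U,\eta')}(\text{escalate})\ \ge\ {\Pr}_{(p_L,\eta)}(\text{escalate}).
\]
\item[(b)] For every $\theta\in(0,1)\times K$ and $\varepsilon>0$, $\Pr_\theta(p\le\hat p_0\le\kappa p+\varepsilon)\to1$. Hence, if $p_U/p_L>\kappa$, a cutoff on $\hat p_0$ gives a coherent rule whose escalation probability tends to 1 when $p\le p_L$ and to 0 when $p\ge p_U$, for every $\eta\in K$.
\end{enumerate}
\end{thm}

Waiting for a fixed number $m$ of fully followed patients does not remove the obstruction in (a). Apply (a) conditionally on none of these $m$ patients having a DLT. This shows that the two error probabilities sum to at least $(1-p_U)^m$, whatever the value of $n$.

\subsection{The follow-up threshold}
For each onset distribution, define
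\begin{equation}\label{eq:hstar}
h^*(\eta)=\max\big\{u\in[0,1]:\ v^\top\{s(t)-\mu(\eta)\}\le0\text{ a.e.\ on }(0,u)\text{ for some }v\ne0\big\}.
\end{equation}
The maximum exists because $v$ may be taken on the unit sphere. It is less than 1, because $v^\top(s-\mu)$ is a nonzero function of mean zero. Geometrically, $h>h^*(\eta)$ says that $\mu(\eta)$ is interior to the convex hull of the values of $s$ that can be seen by time $h$.

\begin{thm}\label{thm:thr}
Suppose that the compact set $K$ is the closure of its interior. A coherent estimator of $p$ that is consistent at every $\theta\in(0,1)\times K$ exists if and only if $h>h^*(\eta)$ for every interior point $\eta$ of $K$. In that case $\hat p_0$ is such an estimator.
\end{thm}

The threshold does not involve $p$, and the criterion involves $H$ only through its horizon.

\begin{cor}\label{cor:val}
\begin{enumerate}
\item[(i)] In the Beta$(\lambda,\gamma)$ model,
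\[
h^*=1-\exp\{\Psi(\gamma)-\Psi(\lambda+\gamma)\},
\]
where $\Psi$ is the digamma function. At uniform onset, $h^*=1-1/e$.
\item[(ii)] In the power model $G(t)=t^\lambda$, $h^*=e^{-1/\lambda}$, so that $G(h^*)=1/e$.
\item[(iii)] In a piecewise uniform model with unknown positive heights, $h^*$ is the left endpoint of the last piece.
\item[(iv)] If $s(t)=(t,\ldots,t^{2k-1})$, then $h^*$ is the largest node of the $k$-point Gauss quadrature rule for $g_\eta$.
\end{enumerate}
\end{cor}

Thus, if $h\le1-1/e$, no coherent estimator is consistent throughout any Beta neighborhood of the uniform distribution. If $h>1-1/e$, one is consistent throughout all sufficiently small neighborhoods. The three-piece uniform model of \citet{lin2020} also has two parameters if its heights are estimated, and it cannot be identified before $h=2/3$. Near uniform onset, the smoothness of the Beta model therefore saves a coherent design only about $3.5\%$ of the window.

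\subsection{An efficient coherent estimator}
Call $\hat p$ \emph{regular at $\theta$ with variance $\sigma^2\in(0,\infty)$} if $\sqrt n(\hat p-p_n)\Rightarrow N(0,\sigma^2)$ under $(p_n,\eta_n)=\theta+\alpha/\sqrt n$, for every $\alpha\in\mathbb R^{d+1}$. Define
\begin{equation}\label{eq:V}
V(\theta)=\inf\Big\{\E\,\mathrm{var}(\psi\mid U):\ \psi\ge0,\ \ \E\psi=p,\ \ \E\big[\psi\,\{s(Z)-\mu(\eta)\}\big]=0\Big\}.
\end{equation}
Here $\psi=\psi(U,Z)$ ranges over the square integrable functions that vanish when $Z=\infty$, and $\inf\emptyset=\infty$. One may think of $\psi/n$ as the amount by which a DLT moves the estimate. Without the constraint $\psi\ge0$, (\ref{eq:V}) is the Cram\'er--Rao bound.

When all patients have follow-up $h$, the substitution $q=\psi g_\eta$ gives
\begin{equation}\label{eq:chi}
V(\theta)=p(1-p)+p\,\inf_q\Big(\int_0^h\frac{q^2}{g_\eta}-1\Big),
\end{equation}
where $q$ ranges over the probability densities on $(0,h)$ with $\int s\,q=\mu(\eta)$. The first term is the complete-data variance. The second is a $\chi^2$ distance, which measures how hard it is to imitate the whole onset distribution within the observed period. An unrestricted estimator may use a signed $q$.

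Let $x(t)=\partial_\theta\log f_\theta(t)=(1/p,\ s(t)-\mu(\eta))$. For $\alpha\in\mathbb R^{d+1}$ and $u\in[0,1]$, let $c_\alpha(u)$ be the unique solution of
\begin{equation}\label{eq:c}
c=\int_0^u\{\alpha^\top x(t)+c\}_+\,f_\theta(t)\,dt,
\end{equation}
and put
\begin{equation}\label{eq:xi}
\xi_\alpha(u,z)=\begin{cases}\max\{\alpha^\top x(z),\,-c_\alpha(u)\},&z<\infty,\\ -c_\alpha(u),&z=\infty.\end{cases}
\end{equation}
When $h>h^*(\eta)$, the concave function $2\alpha_1-\E_\theta\xi_\alpha^2$ has a maximizer (Lemma~\ref{lem:proj}). Let $\xi^\theta$ denote (\ref{eq:xi}) at a maximizer. Our estimator is
\begin{equation}\label{eq:p1}
\hat p_1=\sup\Big\{b:\ \theta'=(b,\eta')\in\mathcal A_n\ \text{ and }\ \sum_{i=1}^n\xi^{\theta'}(U_i,Z_i)\ge0\Big\}.
\end{equation}
Unlike $\hat p_0$, it uses knowledge of $H$.

\begin{thm}\label{thm:eff}
\begin{enumerate}
\item[(a)] If a coherent estimator is regular at $\theta$ with variance $\sigma^2$, then $\sigma^2\ge V(\theta)$. In particular, no such estimator exists when $V(\theta)=\infty$.
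\item[(b)] Suppose that $H$ is known and that $h>h^*(\eta)$ for all $\eta\in K$. Then $\hat p_1$ is coherent for every $n$, and it is regular with variance $V(\theta)<\infty$ at every $\theta\in(0,1)\times K$.
\end{enumerate}
\end{thm}

In the Beta model, $V(\theta)=\infty$ whenever $h\le h^*(\eta)$. Indeed, the second coordinate of $s-\mu$ is then positive on $(0,h)$, so the constraints in (\ref{eq:V}) cannot be met. The same holds in the power model, where $s-\mu$ is negative on $(0,h)$.

\subsection{Extension to borrowing across doses}
Lower doses usually have longer follow-up, so one might hope to learn $\eta$ from them, as the adaptive scheme does. Suppose that there are also independent samples from finitely many lower doses $j$. Dose $j$ has $n_j$ patients, where $n_j/n$ has a finite limit. It has its own fixed follow-up distribution, which may be complete follow-up, an unknown toxicity probability $p_j\in(0,p)$, and the same $\eta$. Regularity now also allows perturbations of order $n^{-1/2}$ in each $p_j$.

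\begin{thm}\label{thm:pool}
If an estimator of $p$ is regular with variance $\sigma^2$ in this model and satisfies (C1) for the patients at every dose, then $\sigma^2\ge V(\theta)$, where $V(\theta)$ is computed from the current dose alone.
\end{thm}

The reason is that a shift toward later onset, combined with a smaller $p_j$, shows up at dose $j$ almost entirely as a shortage of DLTs. A coherent design cannot respond to such a shortage with greater caution.

\section{Trial illustration}\label{sec:trial}
Take $\phi=0.3$ and $\delta_1=\delta_2=0.05$. By the decision table of \citet{lin2020}, the design stays when $\tilde y=1$ and $1.88<\tilde m<3.07$. It escalates when $\tilde y=2$ and $\tilde m\ge6.15$.

To obtain weights that can be checked by hand, we simplify the adaptive scheme in this section only. We fix $\gamma=1$, give $\lambda$ a Gamma$(0.1,0.1)$ prior, and update it with the observed onset times $t_1,\ldots,t_{\tilde y}$ alone. Then
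\[
w(u)=\Big(\frac{B}{B-\log u}\Big)^{\tilde y+0.1},\qquad B=0.1-\sum_j\log t_j .
\]
Suppose that two patients have completed the window, one without DLT and one with a DLT at time $0.95$. Ten more have been followed to time $0.4$. If none of the ten has had a DLT, then $w(0.4)=0.117$ and $\tilde m=2.17$, so the design stays. If one of them had a DLT at time $0.05$, then $w(0.4)=0.585$ and $\tilde m=6.26$, so the design escalates. With the fixed weight $w(u)=u$, the two decisions are ``escalate'' and ``stay'', in the expected order.

\section{Numerical studies}\label{sec:num}
We first evaluate Theorem~\ref{thm:res} at the ends of the target key, $p_L=0.25$ and $p_U=0.35$. Suppose that $K$ contains the uniform and Beta$(1,1/2)$ distributions. We have $0.35/\{2\sqrt{1-t}\}\le0.25$ for $t\le0.51$. Therefore, up to a horizon of $51\%$ of the window, every coherent design escalates at least as often from the late-onset dose with $p=0.35$ as from the uniform-onset dose with $p=0.25$. With two fully followed patients in addition, the two error probabilities still sum to at least $0.42$.

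We next evaluate (\ref{eq:chi}) in the power model. Let $L=-\log G(h)$ and $z=-\log G(t)-L$. By Lemma~\ref{lem:proj}, for $0<L<1$ the optimal $q$ has density proportional to $(k-z)_+e^{-z}$ on the $z$ scale, where $k$ solves
\[
\frac{k-2+(k+2)e^{-k}}{k-1+e^{-k}}=1-L .
\]
Then $\int q^2/g_\eta=e^L(k-1+L)/(k-1+e^{-k})$. The best signed $q$ gives $e^L(1+L^2)$. Table~\ref{tab} is computed from these formulas. In this model, coherence is costly near the threshold and nearly free well beyond it.

\begin{table}[ht]
\centering
\caption{Smallest asymptotic variance, relative to the complete-data variance $p(1-p)$, in the power model with $p=0.3$ and common follow-up $h$.}\label{tab}
\begin{tabular}{lcccc}
\hline
Fraction of DLTs visible, $G(h)$ & 0.25 & 0.40 & 0.50 & 0.75\\
\hline
All regular estimators & 16.3 & 6.1 & 3.8 & 1.6\\
Coherent regular estimators & $\infty$ & 19.8 & 4.8 & 1.6\\
\hline
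\end{tabular}
\end{table}

\section{Concluding remarks}\label{sec:con}
Extrapolating an onset model from short follow-up requires counting some toxicities as evidence of safety. If the model is right, such an inference can be correct. Investigators who are unwilling to act on it must either wait beyond $h^*$ or accept an uncertainty of a factor $\kappa$ in the toxicity rate. This gives a theoretical reason for the preference of \citet{lin2020} for prespecified weights, which they based on simulation and simplicity.

Our results concern one interim analysis with enrollment independent of the outcomes. They do not describe a whole adaptive trial. Theorem~\ref{thm:res}(a) and the coherence of the two estimators hold for every sample size, but the accuracy guarantees are asymptotic. The estimators serve to show that the bounds are sharp. We have not simulated them, and the tolerance $n^{-1/3}$ would need calibration before use at phase I sample sizes.

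\section{Supplementary Materials}\label{sec:supp}
We use standard properties of (\ref{eq:family}). The density $f_\theta$ is smooth in $\theta$, all moments of $s$ are locally bounded in $\eta$, and $f_\theta$ and $\sqrt{f_\theta}$ are differentiable in $L^1$ and $L^2$, respectively. Put $R(t)=\Pr(U\ge t)$, which is positive for $t<h$ and zero for $t>h$. Put $r_n=n^{-1/3}$.

\subsection{Two lemmas}
\begin{lem}\label{lem:couple}
Consider two laws with the same follow-up distribution. Suppose that, given $U$, the DLT time has sub-densities $q$ and $q'$ on $(0,U)$, each of mass less than 1, with $q\ge q'$ a.e. Then samples $D$ and $D'$ from these laws can be coupled so that $D$ arises from $D'$ by adding DLTs. Hence every statistic satisfying (C1) is stochastically at least as large under $q$ as under $q'$.
\end{lem}
\begin{proof}
Draw $(U,Z')$ under $q'$. If $Z'<\infty$, set $Z=Z'$. Otherwise, give $Z$ the sub-density $(q-q')/(1-\int_0^Uq')$ on $(0,U)$ and put the remaining mass at $\infty$. Then $Z$ has sub-density $q$. Do this independently for each patient.
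\end{proof}

Fix the true value $\theta\in(0,1)\times K$. For $\theta'\in[0,1]\times K$, define
\[
M(\theta')=\sup_I\int_IR\,(f_{\theta'}-f_\theta).
\]
Then $M\ge0$ and $|M(\theta')-M(\theta'')|\le\int|f_{\theta'}-f_{\theta''}|$. Moreover, $M(\theta')=0$ if and only if $f_{\theta'}\le f_\theta$ a.e.\ on $(0,h)$.

\begin{lem}\label{lem:A}
With probability tending to one, $M\le2r_n$ on $\mathcal A_n$, and $\mathcal A_n$ contains every point of $\Theta_0$ within $n^{-2/5}$ of $\theta$.
\end{lem}
\begin{proof}
Let $R_n$ be the empirical version of $R$. Since $\int f_{\theta'}\le1$,
\[
\sup_{\theta'}|Y(\theta')-M(\theta')|\le\sup_t|R_n(t)-R(t)|+\sup_I\Big|\frac1n\sum_i\ind(Z_i\in I)-\int_IRf_\theta\Big| .
\]
The right side is $O_p(n^{-1/2})$ by the Dvoretzky--Kiefer--Wolfowitz inequality. This gives the first claim. The second follows because $M(\theta')=O(|\theta'-\theta|)$ near $\theta$.
\end{proof}

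\subsection{Proof of Theorem \ref{thm:fail}}
Choose $p<\phi-\delta_1$ and $p'<1$ with $p'/(1+p')>\phi+\delta_2$. On $(0,h)$, the supremum of the ratio of the Beta$(\lambda',\gamma')$ density to the Beta$(\lambda,\gamma)$ density is continuous in the four parameters as long as $\lambda'>\lambda$. At $\lambda=\gamma=\gamma'=1$ it equals $\lambda'h^{\lambda'-1}$, which is below $p/p'$ for large $\lambda'$. Hence there are nonempty open sets $O$ and $O'$ such that, for all $\theta\in O$ and $\theta'\in O'$, the two inequalities for $p$ and $p'$ hold and $f_\theta\ge f_{\theta'}$ on $(0,h)$.

The model is identifiable from follow-up $h$, since $1$, $\log t$ and $\log(1-t)$ are linearly independent on $(0,h)$. The two completed patients only multiply the prior by $(1-p)^2$. Doob's theorem states that, in an identifiable Euclidean model, the posterior is consistent at prior-almost every parameter value \citep[Theorem 10.10]{vdv1998}. Choose $\theta\in O$ and $\theta'\in O'$ at which it is consistent.

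Under $\theta$, we then have, in probability, $w(h)\to G_\eta(h)$, $\tilde y/n\to pG_\eta(h)$ and $\tilde m/n\to\{1-pG_\eta(h)\}G_\eta(h)$. Therefore
\[
\frac{\tilde y}{\tilde y+\tilde m}\ \to\ \frac{p}{1+p-pG_\eta(h)}\in\Big[\frac p{1+p},\,p\Big],
\]
and likewise under $\theta'$. The limit is below the target key under $\theta$ and above it under $\theta'$. The logarithm of the Beta$(\tilde y+1,\tilde m+1)$ kernel, divided by $n$, converges to a strictly concave function that is maximized at this limit. So the strongest key lies on the same side of the target as the limit, with probability tending to one.

Thus the design escalates under $\theta$ and de-escalates under $\theta'$, each with probability tending to one. The overdose elimination rule of \citet{lin2020} does not intervene under $\theta$, since $\lim\tilde y/n<\phi$. The coupling of Lemma~\ref{lem:couple} now produces the required pair of data sets. \qed

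\subsection{Proof of Theorem \ref{thm:res}}
(a) Let $\eta,\eta'$ attain $\kappa$. Then $p_Lg_\eta\ge p_L\kappa g_{\eta'}\ge p_Ug_{\eta'}$ a.e.\ on $(0,h)$. Apply Lemma~\ref{lem:couple} to $-a(D)$.

(b) By Lemma~\ref{lem:A} and the density of $\Theta_0$, we have $\hat p_0\ge p$ with probability tending to one. If $M(b,\eta')=0$, then $b\,g_{\eta'}\le p\,g_\eta$ a.e.\ on $(0,h)$, so $b\le\kappa p$. The continuous function $M$ is thus bounded away from zero on the compact set $\{b\ge\kappa p+\varepsilon\}$. By Lemma~\ref{lem:A}, $\mathcal A_n$ misses this set with probability tending to one. For the decision rule, escalate when $\hat p_0<(\kappa p_L+p_U)/2$ and stay otherwise. \qed

\subsection{Proof of Theorem \ref{thm:thr} and Corollary \ref{cor:val}}
If $\kappa=1$, then $\hat p_0$ is consistent by Theorem~\ref{thm:res}(b). If $\kappa>1$, a cutoff on a coherent consistent estimator would contradict Theorem~\ref{thm:res}(a). It remains to decide when $\kappa=1$. We use the identity
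\begin{equation}\label{eq:KL}
\log\frac{g_{\eta'}(t)}{g_\eta(t)}=(\eta'-\eta)^\top\{s(t)-\mu(\eta')\}+\mathrm{KL}(g_{\eta'}\|g_\eta).
\end{equation}
The Kullback--Leibler term is positive for $\eta\ne\eta'$, and it is locally $O(|\eta-\eta'|^2)$.

Suppose that $h>h^*$ on the interior of $K$. For each $v\neq0$, the essential supremum of $v^\top s$ on $(0,h)$ exceeds $v^\top\mu(\eta')$ at every interior point $\eta'$. By continuity, it is at least $v^\top\mu(\eta')$ at every $\eta'\in K$. Taking $v=\eta'-\eta$ in (\ref{eq:KL}) shows that, for distinct $\eta,\eta'\in K$,
\begin{equation}\label{eq:cross}
g_{\eta'}>g_\eta\ \text{ on a subset of $(0,h)$ of positive measure.}
\end{equation}
Hence $\kappa=1$. Note for later use that (\ref{eq:KL}) also gives (\ref{eq:cross}) directly whenever $h>h^*(\eta')$.

Conversely, suppose that $h\le h^*(\eta_0)$ at an interior point $\eta_0$, and take $v$ as in (\ref{eq:hstar}). The function $\varepsilon\mapsto v^\top\mu(\eta_0+\varepsilon v)$ is strictly increasing, since its derivative is the variance of $v^\top s$. So there are an interior point $\eta'$ and a constant $c>0$ with $v^\top\{s-\mu(\eta')\}\le-c$ a.e.\ on $(0,h)$. For $\eta=\eta'-\varepsilon v$, the right side of (\ref{eq:KL}) is at most $-c\varepsilon+O(\varepsilon^2)$ a.e.\ on $(0,h)$. Taking $\varepsilon>0$ small gives $\eta\in K$ and $\kappa>1$. This proves Theorem~\ref{thm:thr}.

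For the corollary, write $\ell_v=v^\top(s-\mu)$.

(i) Here $\mu_2=\Psi(\gamma)-\Psi(\lambda+\gamma)$. Let $t_0=1-e^{\mu_2}$. The choice $v=(0,-1)$ shows that $h^*\ge t_0$. Suppose that $\ell_v\le0$ on $(0,u)$ for some $u>t_0$. Letting $t\to0$ gives $v_1\ge0$. By Jensen's inequality $e^{\mu_1}+e^{\mu_2}<1$, that is, $\log t_0>\mu_1$. Since $\ell_v(t_0)=v_1(\log t_0-\mu_1)$, we get $v_1=0$. As $\log(1-t)-\mu_2$ changes sign at $t_0$, we also get $v_2=0$. Thus $h^*=t_0$.

(ii) The function $s-\mu=\log t+1/\lambda$ changes sign exactly once, at $e^{-1/\lambda}$.

(iii) The $\ell_v$ are the mean-zero functions that are constant on each piece. The centered indicator of the last piece is negative before that piece. A mean-zero function that is nonpositive on every piece vanishes.

(iv) The $\ell_v$ are the mean-zero polynomials of degree at most $2k-1$. The Gauss rule integrates these degrees exactly, with positive weights and nodes $0<t_1<\cdots<t_k<1$. Hence $(t-t_k)\prod_{j<k}(t-t_j)^2$ has mean zero, and it is nonpositive on $(0,t_k)$. If $\ell_v\le0$ on $(0,u)$ with $u>t_k$, then $\ell_v$ vanishes at every node, and each node is a local maximum. It then has $2k$ zeros counted with multiplicity, so $v=0$. \qed

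\subsection{The optimal influence function}
Work in $L^2$ of the law of $(U,Z)$ under $\theta$, and let $e_1=(1,0,\ldots,0)$. The score $S$ of one patient equals $x(Z)$ if $Z<\infty$, and $-\int_0^Uxf_\theta/\{1-F_\theta(U)\}$ otherwise. It satisfies $\E(S\mid U)=0$.

Let $\mathcal C$ be the set of $\xi$ with $\E(\xi\mid U)=0$ and $\xi(U,Z)\ge\xi(U,\infty)$. This is a convex cone, and it is closed because $\Pr(Z=\infty\mid U)\ge1-p$. Its elements are exactly the functions $\xi=\psi-\E(\psi\mid U)$ with $\psi\ge0$ and $\psi(U,\infty)=0$. For these, $\E(\xi S)=\E\{\psi\,x(Z)\}$. Hence
\begin{equation}\label{eq:primal}
V(\theta)=\inf\{\|\xi\|^2:\ \xi\in\mathcal C,\ \E(\xi S)=e_1\}.
\end{equation}

\begin{lem}\label{lem:proj}
\begin{enumerate}
\item[(i)] Equation (\ref{eq:c}) has a unique solution. It is nonnegative, nondecreasing in $u$, and jointly continuous in $(u,\alpha,\theta)$.
\item[(ii)] $\xi_\alpha$ is the projection of $\alpha^\top S$ on $\mathcal C$, and $V(\theta)=\sup_\alpha(2\alpha_1-\|\xi_\alpha\|^2)$.
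\item[(iii)] If $h>h^*(\eta)$, this supremum is attained, and $\xi^\theta$ is the unique minimizer in (\ref{eq:primal}). As $\theta'\to\theta$, the maximizers at $\theta'$ stay bounded and $\|\xi^{\theta'}-\xi^\theta\|\to0$.
\end{enumerate}
\end{lem}
\begin{proof}
(i) The right side of (\ref{eq:c}) is nonnegative and jointly continuous. It is nondecreasing in $u$ and $c$, and it is Lipschitz in $c$ with constant $p<1$. The claims follow from the contraction principle.

(ii) Let $\psi_\alpha=\{\alpha^\top x(Z)+c_\alpha(U)\}_+\ind(Z<\infty)$. By (\ref{eq:c}), $\xi_\alpha=\psi_\alpha-\E(\psi_\alpha\mid U)\in\mathcal C$. The residual $\rho=\alpha^\top S-\xi_\alpha$ has conditional mean zero given $U$. When $Z<\infty$ it equals $\min\{\alpha^\top x(Z)+c_\alpha(U),0\}$. So $\E(\xi\rho)=\E(\psi\rho)\le0$ for all $\xi\in\mathcal C$, with equality at $\xi_\alpha$. This characterizes the projection.

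Let $W(e)$ be the infimum in (\ref{eq:primal}) with $e$ in place of $e_1$. The function $W$ is convex and nonnegative, with $W(0)=0$. It is lower semicontinuous, because bounded sequences in $\mathcal C$ have subsequences that converge weakly in $\mathcal C$. Also,
\[
\sup_e\{2\alpha^\top e-W(e)\}=\sup_{\xi\in\mathcal C}\{2\E(\xi\,\alpha^\top S)-\|\xi\|^2\}=\|\xi_\alpha\|^2 .
\]
The Fenchel--Moreau theorem gives the formula for $V(\theta)=W(e_1)$.

(iii) We first note that $h>h^*(\eta)$ gives the implication
\begin{equation}\label{eq:sign}
\alpha\ne0\ \text{ and }\ \alpha^\top x\le0\text{ a.e.\ on }(0,h)\quad\Longrightarrow\quad\alpha_1<0 .
\end{equation}
To see this, write $\alpha=(\alpha_1,v)$, so that $\alpha^\top x=\alpha_1/p+\ell_v$. Either $v=0$, or $\ell_v>0$ on a subset of $(0,h)$ of positive measure. In both cases $\alpha_1<0$.

Put $J(\alpha)=\|\xi_\alpha\|^2-2\alpha_1$. The squared norm of the projection on a closed convex cone is convex, and its gradient is twice the projection. So $J$ is convex with gradient $2\{\E(\xi_\alpha S)-e_1\}$. If $\alpha\neq0$ and $\xi_\alpha=0$, then $\alpha^\top x\le0$ a.e.\ on $(0,h)$, and so $\alpha_1<0$. Hence $J\to\infty$ along every ray from the origin. Being convex, $J$ has bounded level sets and attains its minimum. At a minimizer, $\E(\xi_\alpha S)=e_1$ and $\|\xi_\alpha\|^2=\E(\xi_\alpha\,\alpha^\top S)=\alpha_1$. Therefore $\|\xi_\alpha\|^2=-J(\alpha)=V(\theta)$. The minimizer in (\ref{eq:primal}) is unique by strict convexity.

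Finally, $J$ is jointly continuous in $(\alpha,\theta)$. It is positive on a large sphere at $\theta$, and hence at all nearby $\theta'$. Since $J$ is convex and $J(0)=0$, the minimizers at $\theta'$ lie inside that sphere. Their limit points as $\theta'\to\theta$ are minimizers at $\theta$. The functions $\xi^{\theta'}$ are bounded by a constant multiple of $1+|s(Z)|\ind(Z<\infty)$. Dominated convergence along subsequences, together with uniqueness, gives $\|\xi^{\theta'}-\xi^\theta\|\to0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:eff}(a) and Theorem \ref{thm:pool}}
Theorem~\ref{thm:eff}(a) is the case with no lower doses, so we prove Theorem~\ref{thm:pool}. Fix $\alpha=(\alpha_1,v)$ with $\alpha_1>0$. Fix $B>0$, and let $\varepsilon=n^{-1/2}$. Let $P_n$ be the law of the data at the given parameters. Let $P_n'$ be the law with $\theta$ replaced by $\theta+\varepsilon\alpha$ and each $p_j$ by $(1-B\varepsilon)p_j$.

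Define a third law $Q_n$, which need not belong to the model, through the DLT sub-densities
\begin{align*}
q(t\mid U)&=\max\big[f_{\theta+\varepsilon\alpha}(t),\ \{1-\varepsilon c_\alpha(U)\}f_\theta(t)\big]&&\text{at the current dose},\\
q_j(t)&=\max\big[(1-B\varepsilon)\,p_j\,g_{\eta+\varepsilon v}(t),\ p_j\,g_\eta(t)\big]&&\text{at dose }j .
\end{align*}
For large $n$, these have mass less than 1. Let $E_n=\{\hat p>p\}$, and let $\Phi$ be the standard normal distribution function. Regularity and Lemma~\ref{lem:couple} give
\begin{equation}\label{eq:three}
P_n(E_n)\to\tfrac12,\qquad Q_n(E_n)\ge P_n'(E_n)\to\Phi(\alpha_1/\sigma).
\end{equation}

We now compare $Q_n$ with $P_n$. The quotient $(\sqrt q-\sqrt{f_\theta})/\varepsilon$ is the maximum of two difference quotients. It therefore converges in $L^2(dt)$, uniformly in $U$, to $\frac12\max\{\alpha^\top x,-c_\alpha(U)\}\sqrt{f_\theta}$. The probability of no DLT is bounded away from zero. By (\ref{eq:c}), its derivative at $\varepsilon=0$ is
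\[
-\int_0^U\max\{\alpha^\top x,-c_\alpha(U)\}f_\theta=-c_\alpha(U)\{1-F_\theta(U)\},
\]
again uniformly in $U$. So the path at the current dose is differentiable in quadratic mean, with score $\xi_\alpha$.

The same argument applies at dose $j$. There the score is $\{\ell_v(Z)-B\}_+$ when $Z<\infty$, and
\[
-\int_0^U(\ell_v-B)_+\,p_jg_\eta\Big/\{1-p_jG_\eta(U)\}
\]
otherwise. Its $L^2$ norm tends to zero as $B\to\infty$.

Differentiability in quadratic mean implies local asymptotic normality \citep[Lemma 25.14]{vdv1998}. Thus, under $P_n$,
\[
\log\frac{dQ_n}{dP_n}\Rightarrow N(-\omega_B^2/2,\ \omega_B^2),\qquad\text{where }\ \omega_B\to\|\xi_\alpha\|\ \text{ as }B\to\infty .
\]
By the Neyman--Pearson lemma, an event whose $P_n$ probability tends to $1/2$ has limiting $Q_n$ probability at most $\Phi(\omega_B)$. With (\ref{eq:three}), this gives $\alpha_1\le\sigma\omega_B$, and hence $\alpha_1\le\sigma\|\xi_\alpha\|$. It follows that $2\alpha_1-\|\xi_\alpha\|^2\le\sigma^2$. This inequality is trivial when $\alpha_1\le0$, so Lemma~\ref{lem:proj}(ii) gives $V(\theta)\le\sigma^2$. \qed

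\subsection{Proof of Theorem \ref{thm:eff}(b)}
\emph{Coherence.} By (\ref{eq:xi}), $\xi^{\theta'}(u,t)\ge\xi^{\theta'}(u,\infty)$. By Lemma~\ref{lem:proj}(i), $\xi^{\theta'}(u,z)$ is nonincreasing in $u$. Thus the set in (\ref{eq:p1}) can only grow when a DLT is added, and it can only shrink when follow-up is extended.

\medskip\noindent\emph{Localization.} We claim that, for some $c_0>0$,
\begin{equation}\label{eq:lin}
M(\theta')\ge c_0|\theta'-\theta|\qquad\text{for all }\theta'\in[p,1]\times K .
\end{equation}
If not, there is a convergent sequence $\theta_k\ne\theta$ in this set with $M(\theta_k)/|\theta_k-\theta|\to0$. Its limit $(b,\eta')$ satisfies $b\,g_{\eta'}\le p\,g_\eta$ a.e.\ on $(0,h)$, with $b\ge p$. By (\ref{eq:cross}), $\eta'=\eta$, and then $b=p$. So $\theta_k\to\theta$. Along a subsequence, $(\theta_k-\theta)/|\theta_k-\theta|$ tends to a unit vector $\alpha$ with $\alpha_1\ge0$. Differentiability in $L^1$ gives $\int_IR\,(\alpha^\top x)f_\theta\le0$ for every interval $I$. Hence $\alpha^\top x\le0$ a.e.\ on $(0,h)$, which contradicts (\ref{eq:sign}). This proves (\ref{eq:lin}).

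For $p-r_n\le b\le p$, we have $M(p,\eta')\le M(b,\eta')+r_n$. Combine this with (\ref{eq:lin}) and Lemma~\ref{lem:A}. There is then a constant $C$ such that, with probability tending to one, every $(b,\eta')\in\mathcal A_n$ with $b\ge p-r_n$ lies within $Cr_n$ of $\theta$.

\medskip\noindent\emph{Expansion.} For $\theta'=(b,\eta')$ near $\theta$, let $\psi'(u,t)=\xi^{\theta'}(u,t)-\xi^{\theta'}(u,\infty)$. By Lemma~\ref{lem:proj}, $\psi'$ is bounded by a fixed multiple of $1+|s(t)|$. Since $\E_{\theta'}\xi^{\theta'}=0$, a Taylor expansion of $f_\theta$ about $\theta'$ gives
\[
\E_\theta\,\xi^{\theta'}=\E\int_0^U\psi'(U,t)\{f_\theta(t)-f_{\theta'}(t)\}\,dt=p-b+O(|\theta'-\theta|^2).
\]
The linear term is $p-b$ by the constraint in (\ref{eq:primal}) at $\theta'$. The remainder is uniform because the third moments of $s$ are locally bounded.

For $\theta'$ near $\theta$, the functions $\xi^{\theta'}$ are formed by maxima and sums from two classes. One is a bounded subset of a finite-dimensional space of square integrable functions of $Z$. The other consists of uniformly bounded monotone functions of $U$, multiplied by fixed indicators. The $\xi^{\theta'}$ therefore lie in a Donsker class \citep[Examples 19.7, 19.11 and 19.20]{vdv1998}. Put $\bar\xi=n^{-1}\sum_i\xi^\theta(U_i,Z_i)$, which is $O_p(n^{-1/2})$. Asymptotic equicontinuity, Lemma~\ref{lem:proj}(iii) and $r_n^2=o(n^{-1/2})$ give
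\begin{equation}\label{eq:exp}
\frac1n\sum_i\xi^{\theta'}(U_i,Z_i)=\bar\xi+p-b+o_p(n^{-1/2}),
\end{equation}
uniformly over the $\theta'\in\Theta_0$ within $Cr_n$ of $\theta$.

\medskip\noindent\emph{Conclusion.} Fix $\varepsilon>0$. The following statements hold with probability tending to one.

Every $b$ in the set in (\ref{eq:p1}) is at most $p+\bar\xi+\varepsilon n^{-1/2}$. This is immediate if $b<p-r_n$, and otherwise it follows from the localization and (\ref{eq:exp}).

On the other hand, take a point of $\Theta_0$ within $1/n$ of $(p+\bar\xi-\varepsilon n^{-1/2},\eta)$. It belongs to $\mathcal A_n$ by Lemma~\ref{lem:A}, and it makes (\ref{eq:exp}) positive. So its first coordinate belongs to the set in (\ref{eq:p1}).

Therefore
\[
\hat p_1=p+\bar\xi+o_p(n^{-1/2}).
\]
We have $\E(\xi^\theta S)=e_1$ and $\|\xi^\theta\|^2=V(\theta)\in(0,\infty)$. Le Cam's third lemma \citep[Example 6.7]{vdv1998} now shows that $\hat p_1$ is regular with variance $V(\theta)$. \qed

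\end{document}
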